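# THE CHEEGER CONSTANT OF A WEIGHTED GRAPH AND ITS TWO EXTREME CANONICAL CORRELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cheeger constant $h$ of a connected weighted graph, loops allowed, is compared with both ends of the spectrum. If the largest nontrivial canonical correlation is $r>0$ and none is below $-s\le0$, we prove that
$$h\le\min_{a>0}\Big[(1+s)\coth a-s\coth\frac{sa}{r+s}\Big],$$
where the last term means $r/a$ for $s=0$. For $s<r$ this is strictly smaller than the known bound $\sqrt{1-r^2}$. It is best possible exactly when $s=0$ or $r/s$ is an integer. It implies $h\le\sqrt{\frac43\lambda_1(2-1/\Lambda)}$, where $\lambda_1$ is the smallest positive eigenvalue of the weighted Laplacian and $\Lambda\in[1,2]$ is an upper bound for the largest one. For positive semidefinite weight matrices, the optimal constant in Cheeger's inequality $h^2\le2\lambda_1$ is thus $4/3$, and the sharp bound holds for the 2-density as well. This gives a sharp estimate of Rényi's maximal correlation by the correlation ratios of events.

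## 1. Introduction

Let $G=(V,\mathbf W)$ be a connected weighted graph on $n\ge2$ vertices. The matrix $\mathbf W$ is symmetric, with nonnegative entries summing to 1, so it is also a joint distribution. Its diagonal need not vanish. Put $d_i=\sum_jw_{ij}$, $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$, $\operatorname{Vol}(U)=\sum_{i\in U}d_i$ and $w(U,U')=\sum_{i\in U}\sum_{j\in U'}w_{ij}$. The eigenvalues
$$1=r_0>r_1\ge\dots\ge r_{n-1}\ge-1$$
of $\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ are the canonical correlations, and $\lambda_i=1-r_i$ are the eigenvalues of the weighted Laplacian. The Cheeger constant and the 2-density are
$$h=\min_{0<\operatorname{Vol}(U)\le1/2}\frac{w(U,\bar U)}{\operatorname{Vol}(U)},\qquad\rho_2=\min_{\emptyset\ne U\ne V}\frac{w(U,\bar U)}{\operatorname{Vol}(U)\operatorname{Vol}(\bar U)},$$
and they satisfy $h\le\rho_2\le2h$. Bolla and Molnár-Sáska [3], following the unweighted results of Mohar [11] and Chung [4], proved that
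$$h\le\sqrt{\lambda_1(2-\lambda_1)}=\sqrt{1-r_1^2}\qquad\text{if }r_1\ge0.\tag{1.1}$$

They single out the case $r_1\ge|r_{n-1}|$, in which $r_1$ is the maximal correlation of Rényi [14]. The bound (1.1) takes no advantage of this condition. We ask whether the smallest canonical correlation restricts $h$ at all, and if so, by how much. For $0<r<1$ and $s\ge0$ let
$$H(r,s)=\sup\{h(G):\ r_1\ge r,\ r_{n-1}\ge-s\},$$
where the number of vertices is arbitrary. The answer has four parts.

**(a)** *An extremal problem on the line* (Section 2). $H(r,s)$ equals the value of a linear optimization problem over measures on $\mathbb R$ whose Fourier transform is at least $-s$.

**(b)** *Isoperimetry and canonical correlations* (Section 3). Put
$$B(r,s)=\min_{a>0}\Big[(1+s)\coth a-s\coth\frac{sa}{r+s}\Big],\qquad B(r,0)=\min_{a>0}\Big[\coth a-\frac ra\Big].\tag{1.2}$$
Then $H(r,s)\le B(r,s)$, with equality if and only if $s\in\{r,r/2,r/3,\dots\}\cup\{0\}$. The bound (1.1) is optimal for $s\ge r$, and is improved for every $s<r$.

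**(c)** *Isoperimetry and Laplacian eigenvalues* (Section 3). If $\lambda_{n-1}\le\Lambda$ with $1\le\Lambda\le2$, then $h\le\sqrt{\frac43(2-1/\Lambda)}\,\sqrt{\lambda_1}$. The constant is optimal for $\Lambda=2,\frac32,\frac43,\dots$ and for $\Lambda=1$. For every $\Lambda$ it is within one percent of the optimum.

**(d)** *The 2-density and a probabilistic setup* (Section 4). Every connected graph has $\rho_2\le\sqrt{\frac43\lambda_1\lambda_{n-1}}$. If $\mathbf W$ is positive semidefinite and $r_1>0$, the sharp bound is $\rho_2\le B(r_1,0)$. This determines how much of the maximal correlation can be lost when one of two variables is reduced to an event.

In earlier work, Bauer and Jost [1] and Trevisan [15] relate $\lambda_{n-1}$ to a different constant, which measures closeness to bipartiteness. Kwok et al. [9] bring a second eigenvalue into the estimate of $h$. Their bound $h=O(k\lambda_1/\sqrt{\lambda_k})$ is effective when $\lambda_k$ is large for a small $k$, whereas ours uses an upper bound on the whole spectrum. The quantity $\rho_2$ was estimated by Lawler and Sokal [10], and Montenegro [12] proved $\rho_2\le\sqrt{\lambda_1(4-\lambda_1)}$. The first bound in (d) is smaller than this for $\lambda_1<4/3$. The work closest to the last part of (d) is that of Peyre [13], where both variables are reduced to events.

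The proof of (b) applies the linear programming method for energy minimization of Cohn and Kumar [5], with an auxiliary function derived from Graham and Vaaler [8]. When $r/s>1$ is not an integer, we obtain two-sided estimates for $H(r,s)$ but no closed formula.

## 2. Joint distributions and measures on the line

Let $\mathcal M(r,s)$ be the set of finitely supported nonnegative measures $\mu$ on $\mathbb R$, symmetric about 0, such that
$$\mu(\mathbb R)=r,\qquad\int\cosh t\,d\mu(t)\le1,\qquad\hat\mu(\xi)=\int\cos(\xi t)\,d\mu(t)\ge-s\quad(\xi\in\mathbb R).\tag{2.1}$$
For such a measure we write
$$\eta(\mu)=1-\int e^{-|t|}\,d\mu(t).$$

**Theorem 2.1.** *For $0<r<1$ and $s\ge0$,*
$$H(r,s)=\sup_{\mu\in\mathcal M(r,s)}\eta(\mu).$$
*The value of $H(r,s)$ is unchanged if only graphs with $r_1=r$ are admitted.*

*Proof. Upper bound.* Let $G$ have $r_1\ge r$ and $r_{n-1}\ge-s$, and let $\mathbf W\mathbf x=r_1\mathbf D\mathbf x$ with $\mathbf x\ne\mathbf 0$. The vector $\mathbf x$ has coordinates of both signs. After multiplying it by a constant, we may assume that $S=\{i:x_i>0\}$ has volume at most $1/2$, and that the positive part $\mathbf f$ of $\mathbf x$ satisfies $\sum_id_if_i^2=1$.

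Let $\mu_0$ be the measure that places the mass $w_{ij}f_if_j$ at the point $\log(f_i/f_j)$, for every ordered pair $i,j\in S$. It is symmetric, and
$$\mu_0(\mathbb R)=\mathbf f^T\mathbf W\mathbf f\ge\mathbf f^T\mathbf W\mathbf x=r_1\ge r,\qquad\int\cosh t\,d\mu_0=\sum_{i,j\in S}w_{ij}\frac{f_i^2+f_j^2}2\le1.$$
Given $\xi$, define a complex vector by $z_j=f_je^{\mathrm i\xi\log f_j}$ on $S$ and $z_j=0$ elsewhere. Then
$$\hat\mu_0(\xi)=\mathbf z^*\mathbf W\mathbf z\ge-s\,\mathbf z^*\mathbf D\mathbf z=-s.$$
For $u>0$ the set $U_u=\{i:f_i^2>u\}$ lies in $S$, so $w(U_u,U_u)\le(1-h)\operatorname{Vol}(U_u)$. Hence
$$\int e^{-|t|}\,d\mu_0=\sum_{i,j}w_{ij}\min\{f_i^2,f_j^2\}=\int_0^\infty w(U_u,U_u)\,du\le1-h.$$
Multiplying $\mu_0$ by $r/\mu_0(\mathbb R)\le1$ gives a measure $\mu\in\mathcal M(r,s)$ with $\eta(\mu)\ge h$.

*Lower bound.* Let $\mu\in\mathcal M(r,s)$. Its support generates a subgroup of $\mathbb R$ isomorphic to some $\mathbb Z^q$. Let $I\subset\mathbb R$ correspond to a cube of side $\ell$ in $\mathbb Z^q$, with $I=\{0\}$ if $q=0$. Put
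$$\mathbf A=\big(\mu(\{y-z\})\big)_{y,z\in I}.$$
The row sums of this nonnegative symmetric matrix are at most $r$, and their average tends to $r$ as $\ell\to\infty$. So its largest eigenvalue $r^{(\ell)}$ is at most $r$ and tends to $r$. Its smallest eigenvalue is at least $-s$, because for a real vector $\mathbf c$
$$\mathbf c^T\mathbf A\mathbf c=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\hat\mu(\xi)\Big|\sum_{y\in I}c_ye^{\mathrm i\xi y}\Big|^2d\xi\ge-s\sum_{y\in I}c_y^2.$$

Take $V=I\cup\{*\}$ and a small $\varepsilon>0$. For $y,z\in I$ set
$$d_y=\varepsilon e^{-2y},\qquad d_*=1-\sum_{y\in I}d_y,\qquad w^0_{yz}=\varepsilon e^{-y-z}\mu(\{y-z\}),$$
and let the row and column of $*$ in $\mathbf W^0$ be zero. The sum of row $y$ is at most $d_y\int e^t\,d\mu\le d_y$. Thus the missing weights $m_i=d_i-\sum_jw^0_{ij}$ are nonnegative, and
$$\mathbf W=\mathbf W^0+\frac{\mathbf m\mathbf m^T}{\sum_im_i}\tag{2.2}$$
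is a weight matrix with degrees $d_i$.

The matrix $\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$ is the sum of $\mathbf A\oplus0$ and a positive semidefinite matrix of rank one. By interlacing, $r_{n-1}\ge-s$ and $r_1\le r<1$, so the graph is connected. As $\varepsilon\to0$ this matrix tends to $\mathbf A\oplus1$, and therefore $r_1\to r^{(\ell)}$.

For small $\varepsilon$, every set $U$ of volume at most $1/2$ lies in $I$. Counting each pair of points of $U$ at its smaller member, we get
$$w^0(U,U)\le\sum_{y\in U}d_y\Big(\mu(\{0\})+2\sum_{t>0}e^{-t}\mu(\{t\})\Big)=(1-\eta(\mu))\operatorname{Vol}(U).\tag{2.3}$$
The second term of (2.2) adds at most $\operatorname{Vol}(U)^2/d_*$ to this weight. Hence $h\ge\eta(\mu)-O(\varepsilon)$ for fixed $\ell$.

Finally, replace $\mathbf W$ by $(1-\kappa)\mathbf W+\kappa\mathbf D$, where $\kappa=(r-r_1)/(1-r_1)$. The new graph has $r_1=r$ and $r_{n-1}\ge-s$, and its Cheeger constant is $1-\kappa$ times the old one. Letting first $\varepsilon\to0$ and then $\ell\to\infty$ gives $H(r,s)\ge\eta(\mu)$. □

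Since (2.1) and $\eta$ are affine in $(\mu,r,s)$, the function $H$ is concave. Also, $|\hat\mu|\le r$ holds automatically, so $H(r,s)=H(r,r)$ for $s\ge r$.

For Cheeger constants up to $1/2$, the loop at the heavy vertex $*$ can be avoided.

**Proposition 2.2.** *Let $s>0$, and let $\mu\in\mathcal M(r,s)$ satisfy $\mu(\{0\})=0$. There is a sequence of connected weighted graphs with zero diagonal for which $h\ge\min\{\eta(\mu),1/2\}$, $r_1\to r$ and $\liminf r_{n-1}\ge-s$.*

*Proof.* Keep the weights $w^0_{yz}$ on $I$, and replace $*$ by $M\ge1+1/s$ new vertices. Join each of them to each $y\in I$ with weight $m_y/M$. Join them to one another with equal weights, chosen so that the entries of $\mathbf W$ sum to 1.

As $\varepsilon\to0$, the spectrum tends to that of $\mathbf A$ together with a simple eigenvalue 1 and copies of $-1/(M-1)\ge-s$. In particular, the graph is connected for small $\varepsilon$. For $U\subset I$ the ratio $w(U,\bar U)/\operatorname{Vol}(U)$ is at least $\eta(\mu)$, by (2.3). For small $\varepsilon$, any other set of volume at most $1/2$ contains $k$ new vertices with $1\le k\le M/2$, and its ratio tends to $(M-k)/(M-1)>1/2$. Now let $\ell\to\infty$, with $\varepsilon$ small enough for each $\ell$. □

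## 3. The isoperimetric number, $\lambda_1$ and $\lambda_{n-1}$

To use the last condition of (2.1), we need a minorant of the exponential function whose Fourier transform is nonnegative. Functions of this kind appear in the proof in [5] that the integers are universally optimal. The one below is the majorant of Graham and Vaaler [8] minus a multiple of the Fejér kernel, and the Laplace transform argument follows theirs. We verify the required properties directly.

**Lemma 3.1.** *For every $\alpha>0$ there is a smooth function $\Phi\ge0$ on $[0,1]$, with $\Phi(1)=0$, such that*
$$L(x)=2\int_0^1\Phi(\xi)\cos(2\pi\xi x)\,d\xi$$
*satisfies $L(x)\le e^{-\alpha|x|}$ for all real $x$, with strict inequality at non-integers. Moreover,*
$$\Phi(0)=L(0)-1+\coth(\alpha/2).\tag{3.1}$$

*Proof.* We shall use the elementary inequalities
$$3\sin v<v(2+\cos v),\qquad3\sinh v<v(2+\cosh v)\qquad(v>0).\tag{3.2}$$
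The first holds because the derivative of $v-3\sin v/(2+\cos v)$ is $(1-\cos v)^2/(2+\cos v)^2$. The second follows by comparing Taylor coefficients.

Put $K(x)=\big(\frac{\sin\pi x}{\pi x}\big)^2$, $b(v)=v/(e^v-1)$ and
$$\gamma=-2b'(\alpha)=1-\frac{\sinh\alpha-\alpha}{\cosh\alpha-1}.$$
Define the even entire function
$$L(x)=\gamma K(x)+\sum_{k\ge1}e^{-\alpha k}\Big[\big(1+\alpha(k-x)\big)K(k-x)+\big(1+\alpha(k+x)\big)K(k+x)\Big].$$

*The Fourier transform.* We have
$$K(x)=2\int_0^1(1-\xi)\cos(2\pi\xi x)\,d\xi,\qquad xK(x)=\frac1\pi\int_0^1\sin(2\pi\xi x)\,d\xi.$$
So $L$ has the stated form, with
$$\Phi(\xi)=(1-\xi)\Big(\gamma+2\sum_{k\ge1}e^{-\alpha k}\cos2\pi k\xi\Big)+\frac\alpha\pi\sum_{k\ge1}e^{-\alpha k}\sin2\pi k\xi.$$
This gives $\Phi(1)=0$, and also (3.1), since $L(0)=\gamma$. With $\theta=2\pi(1-\xi)$, summation of the geometric series yields
$$\Phi(\xi)=\frac{\alpha\,[\theta-\sin\theta-\beta\theta(1-\cos\theta)]}{2\pi(\cosh\alpha-\cos\theta)},\qquad\beta=\frac{\sinh\alpha-\alpha}{\alpha(\cosh\alpha-1)}.$$
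The second inequality of (3.2) says that $\beta<1/3$. The first one then shows that $\Phi\ge0$.

*The minorant property.* Let $0<x<1$. Expanding $b$ into geometric series on the two half-lines, we find
$$\int_{\mathbb R}e^{xv}b(v)\,dv=\sum_{k\in\mathbb Z}\frac1{(x-k)^2}=\frac{\pi^2}{\sin^2\pi x},\qquad\text{so}\qquad\frac{\pi^2e^{-\alpha x}}{\sin^2\pi x}=\int_{\mathbb R}e^{-xu}b(\alpha-u)\,du.$$
The same expansion gives
$$\sum_{k\ge1}e^{-\alpha k}\Big[\frac1{(k\pm x)^2}+\frac\alpha{k\pm x}\Big]=\int_0^\infty e^{\mp xu}b(\alpha+u)\,du.$$
Together with $x^{-2}=\int_0^\infty ue^{-xu}du$, these identities imply
$$e^{-\alpha x}-L(x)=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty e^{-xu}\psi(u)\,du,\qquad\psi(u)=b(\alpha-u)-b(\alpha+u)-\gamma u.\tag{3.3}$$
As $\psi$ grows at most linearly, both sides are analytic for $\operatorname{Re}x>0$. Hence (3.3) holds for all $x>0$.

The function $b(v)+v/2$ is even, and by (3.2)
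$$b'''(v)=\frac{3\sinh v-v(2+\cosh v)}{8\sinh^4(v/2)}<0\qquad(v>0).$$
So $b''$ is even and strictly decreasing in $|v|$. It follows that $\psi''(u)=b''(\alpha-u)-b''(\alpha+u)>0$ for $u>0$. Since $\psi(0)=\psi'(0)=0$, the function $\psi$ is positive on $(0,\infty)$. By (3.3), evenness and continuity, the lemma follows. □

The expressions in (1.2) tend to $+\infty$ as $a\to0$, and to 1 from below as $a\to\infty$. Their minima are therefore attained.

**Theorem 3.2.** *For $0<r<1$ and $s\ge0$,*
$$H(r,s)\le B(r,s).$$
*Equality holds if and only if $s=0$ or $r/s$ is an integer.*

*Proof.* For $a>0$ consider the $2a$-periodic function
$$P(t)=\sum_{k\in\mathbb Z}e^{-|t+2ak|}.$$
It equals $\cosh(|t|-a)/\sinh a$ for $|t|\le2a$, and its maximum is $P(0)=\coth a$. Thus for all $t$
$$P(t)\le\frac{\cosh(|t|-a)}{\sinh a}=(\coth a-1)\cosh t+e^{-|t|}.$$
Consequently, every $\mu\in\mathcal M(r,s)$ satisfies
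$$\eta(\mu)\le\coth a-\int P\,d\mu.\tag{3.4}$$
Equality holds here if $\mu$ is supported in $[-2a,2a]$ and $\int\cosh t\,d\mu=1$.

*Upper bound.* Let $s>0$, $\nu=(r+s)/s$ and $\alpha=2a/\nu$, and take $L$ and $\Phi$ from Lemma 3.1. Two integrations by parts show that $L(x)=O(x^{-2})$. So Poisson summation applies, and
$$g(t):=\sum_{k\in\mathbb Z}L\Big(\frac t\alpha+\nu k\Big)=\frac1\nu\sum_{|k|<\nu}\Phi\Big(\frac{|k|}\nu\Big)\cos\frac{\pi kt}a.$$
The first expression shows that $g\le P$ and that
$$g(0)=\coth a-1+L(0)-\Delta,\qquad\Delta=\sum_{k\ne0}\big(e^{-\alpha\nu|k|}-L(\nu k)\big)\ge0.$$
The second one, together with (2.1), gives
$$\int g\,d\mu+s\,g(0)=\frac1\nu\sum_{|k|<\nu}\Phi\Big(\frac{|k|}\nu\Big)\Big(\hat\mu\Big(\frac{\pi k}a\Big)+s\Big)\ge\frac{\Phi(0)(r+s)}\nu=s\,\Phi(0).$$
By (3.1) we obtain $\int P\,d\mu\ge s\big(\coth(a/\nu)-\coth a+\Delta\big)$. Now (3.4) and Theorem 2.1 yield
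$$H(r,s)\le(1+s)\coth a-s\coth\frac{sa}{r+s}-s\Delta.\tag{3.5}$$
Choosing the minimizing $a$ of (1.2) proves $H(r,s)\le B(r,s)$. If $r/s$ is not an integer, neither is $\nu$. Then $\Delta>0$ by Lemma 3.1, and the inequality is strict. For $s=0$, use $H(r,0)\le H(r,s)$ and let $s\to0$ in (3.5), with $a$ fixed and the last term omitted.

*Lower bound.* Let $s=r/(N-1)$ with an integer $N\ge2$. Draw $J$ and $J'$ uniformly from $\{1,\dots,N\}$ without replacement. Let $\mu$ be $r$ times the distribution of $\delta(J-J')$, where $\delta>0$ is determined by $\int\cosh t\,d\mu=1$. Then
$$\hat\mu(\xi)=\frac r{N(N-1)}\Big(\Big|\sum_{j=1}^Ne^{\mathrm i\xi\delta j}\Big|^2-N\Big)\ge-s,$$
so $\mu\in\mathcal M(r,s)$. With $a=N\delta/2$, equality holds in (3.4). The difference $J-J'$ is uniform on the nonzero residues modulo $N$, and
$$\sum_{k=0}^{N-1}P(k\delta)=\sum_{k\in\mathbb Z}e^{-|k|\delta}=\coth\frac aN.$$
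Therefore
$$\eta(\mu)=\coth a-s\Big(\coth\frac aN-\coth a\Big)\ge B(r,s).$$

For $s=0$, repeat the construction with $J$ and $J'$ independent. Then $\hat\mu\ge0$, and $J-J'$ is uniform on all residues. Since $\coth u\le1+1/u$,
$$\eta(\mu)=\coth a-\frac rN\coth\frac aN\ge\coth a-\frac ra-\frac rN\ge B(r,0)-\frac1N.$$
Letting $N\to\infty$, we conclude in both cases by Theorem 2.1. □

Only level sets of the eigenvector were used in the upper bound. Hence one of them has volume at most $1/2$ and Cheeger ratio at most $B(r,s)$.

To compare the theorem with (1.1), let $s>0$ and write $a=(r+s)x$. The expression minimized in (1.2) becomes
$$\frac1{\sinh a}\Big(\cosh a-\frac{s\sinh rx}{\sinh sx}\Big).$$
The inner fraction equals $r$ for $s=r$. It exceeds $r$ for $s<r$, and so does its limit at $s=0$. The minimum of $(\cosh a-r)/\sinh a$ is $\sqrt{1-r^2}$. Thus
$$H(r,s)=\sqrt{1-r^2}\quad(s\ge r),\qquad H(r,s)\le B(r,s)<\sqrt{1-r^2}\quad(0\le s<r).$$
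At $s=0$, differentiation in (1.2) gives the sharp curve in parametric form:
$$r=\Big(\frac a{\sinh a}\Big)^2,\qquad H(r,0)=\coth a-\frac a{\sinh^2a}\qquad(a>0).\tag{3.6}$$

The following consequence is stated with the Laplacian eigenvalues.

**Corollary 3.3.** *Let $1\le\Lambda\le2$. Every connected weighted graph with $\lambda_{n-1}\le\Lambda$ satisfies*
$$h\le c(\Lambda)\sqrt{\lambda_1},\qquad c(\Lambda)=\sqrt{\frac43\Big(2-\frac1\Lambda\Big)}.$$
*The constant is optimal for $\Lambda=1$. It is optimal for $\Lambda=N/(N-1)$, $N=2,3,\dots$, even among graphs with zero diagonal. For no $\Lambda$ can it be replaced by $0.99\,c(\Lambda)$.*

*Proof. Upper bound.* As $h\le1$, we may assume $\lambda_1<1$. Put $r=r_1$ and $s=\Lambda-1$. In the expansion
$$\coth u=\frac1u+\frac u3-\sum_{k\ge1}\frac{2u^3}{\pi^2k^2(u^2+\pi^2k^2)}\qquad(u>0)\tag{3.7}$$
the sum is positive and increasing in $u$. Since $sa/(r+s)<a$, Theorem 3.2 gives
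$$h\le\frac{1-r}a+\frac a3\Big(1+s-\frac{s^2}{r+s}\Big)\le\frac{\lambda_1}a+\frac a3\Big(2-\frac1\Lambda\Big)$$
for every $a>0$. Minimizing in $a$ proves the inequality.

*Lower bound.* In (3.6) we have $1-r\sim a^2/3$ and $H(r,0)\sim2a/3$ as $a\to0$. This settles $\Lambda=1$.

For $s=r/(N-1)$ take the measure $\mu$ constructed above and let $r\to1$, so that $\delta\to0$. We have $\mathrm E|J-J'|=(N+1)/3$ and $\mathrm E(J-J')^2=N(N+1)/6$. Hence
$$\frac{\eta(\mu)^2}{1-r}=\frac{\big(\int\sinh|t|\,d\mu\big)^2}{\int(\cosh t-1)\,d\mu}\longrightarrow\frac{4(N+1)}{3N}=c\Big(\frac N{N-1}\Big)^2.$$
Here $\mu(\{0\})=0$, $\eta(\mu)\to0$ and $s<1/(N-1)$. So Proposition 2.2 supplies examples with zero diagonal.

For any $\Lambda$, the optimal constant is at least $H(r,(\Lambda-1)r)/\sqrt{1-r}$, which is concave in $\Lambda$. Letting $r\to1$ shows that the optimal constant is at least the linear interpolant of $c$ between the points $N/(N-1)$. The function
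$$|c''(\Lambda)|=\frac4{3\Lambda^3c}+\frac4{9\Lambda^4c^3}$$
is decreasing, with $|c''(1)|<3/2$ and $|c''(3/2)|=1/3$. The interpolation error is therefore at most $1/96$ on $[3/2,2]$. On the other intervals, whose length is at most $1/6$, it is at most $1/192$. Both numbers are less than $0.01\,c(1)$. □

For example, suppose that $\mathbf W$ is a sum of uniformly weighted cliques, each on at least $N$ vertices. Then $\mathbf W+\mathbf D/(N-1)$ is positive semidefinite, as one checks clique by clique. Hence $h^2\le\frac43(1+\frac1N)\lambda_1$. In particular, $h\le\frac43\sqrt{\lambda_1}$ for the graph of any triangulated connected closed surface.

One might expect that the number 2 in (1.1) could simply be replaced by $\lambda_{n-1}$. The examples for $\Lambda=1$ and $\Lambda=3/2$ show that even $h^2\le\lambda_1\lambda_{n-1}$ is false. The familiar bound $h^2\le\lambda_1$ for lazy walks, where $w_{ii}\ge d_i/2$, thus depends on more than the nonnegativity of their spectrum.

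## 4. The 2-density and the maximal correlation

For positive semidefinite $\mathbf W$, the sharp bound on $h$ also holds for the larger quantity $\rho_2$. A different proof is needed, since passing to the positive part of the eigenvector loses the factor $\operatorname{Vol}(\bar U)$. We rescale the indicators of the level sets as in Doob's transformation [6] of the Brownian bridge into Brownian motion. We then use the standard device of sampling along a randomly shifted geometric progression.

**Theorem 4.1.** *Let $G$ be connected and $\Lambda\ge\lambda_{n-1}$. For every $a>0$,*
$$\rho_2\le\Lambda\coth a-\frac{\Lambda-\lambda_1}a.\tag{4.1}$$
*In particular, $\rho_2\le\sqrt{\frac43\lambda_1\lambda_{n-1}}$. For $0<r<1$, the supremum of $\rho_2$ over the graphs with positive semidefinite $\mathbf W$ and $r_1=r$ is $B(r,0)$.*

*Proof. Upper bound.* Regard vectors as random variables on $V$ under the distribution $(d_i)$, and put
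$$Q(\mathbf f,\mathbf g)=\Lambda\operatorname{Cov}(\mathbf f,\mathbf g)-\sum_{i<j}w_{ij}(f_i-f_j)(g_i-g_j).$$
This form is positive semidefinite, because $\Lambda\ge\lambda_{n-1}$. It is unchanged when constants are added to its arguments. Let $\mathbf W\mathbf x=r_1\mathbf D\mathbf x$ with $\operatorname{Var}\mathbf x=1$, so that $Q(\mathbf x,\mathbf x)=\Lambda-\lambda_1$. Number the vertices so that $x_1\ge\dots\ge x_n$.

For $1\le k<n$ let $p_k=d_1+\dots+d_k$ and $v_k=p_k/(1-p_k)$. Let $\boldsymbol\chi_k$ be the indicator of $\{1,\dots,k\}$ divided by $1-p_k$. Then $v_1<\dots<v_{n-1}$ and $\operatorname{Cov}(\boldsymbol\chi_k,\boldsymbol\chi_l)=\min\{v_k,v_l\}$. The vectors $\boldsymbol\chi_k$ have nonincreasing coordinates, so the sum subtracted in $Q(\boldsymbol\chi_k,\boldsymbol\chi_l)$ is nonnegative. For $k=l$ it is at least $\rho_2v_k$, by the definition of $\rho_2$. Thus
$$Q(\boldsymbol\chi_k,\boldsymbol\chi_l)\le\Lambda\min\{v_k,v_l\},\qquad Q(\boldsymbol\chi_k,\boldsymbol\chi_k)\le(\Lambda-\rho_2)v_k.\tag{4.2}$$

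Up to an additive constant, $\mathbf x=\sum_kc_k\boldsymbol\chi_k$ with $c_k=(1-p_k)(x_k-x_{k+1})\ge0$. Starting at 0, lay off consecutive intervals of lengths $c_{n-1},\dots,c_1$. For $u$ in the interval belonging to $c_k$, put $\boldsymbol\phi(u)=\boldsymbol\chi_k$ and $v(u)=v_k$. Beyond the last interval let both vanish.

The function $v$ is nonincreasing, and $\mathbf x=\int_0^\infty\boldsymbol\phi(u)\,du$ up to a constant. Hence
$$1=\operatorname{Var}\mathbf x=\int_0^\infty\!\!\int_0^\infty v(\max\{u,u'\})\,du\,du'=2\int_0^\infty u\,v(u)\,du.\tag{4.3}$$

Let $\theta$ be uniform on $[0,2a)$, and set
$$u_j=e^{\theta+2aj},\qquad\mathbf y=2a\sum_{j\in\mathbb Z}u_j\,\boldsymbol\phi(u_j).$$
The series converges absolutely. The substitution $u=e^{\theta+2aj}$ and (4.3) give
$$\mathrm E_\theta\,\mathbf y=\int_0^\infty\boldsymbol\phi(u)\,du,\qquad\mathrm E_\theta\sum_ju_j^2v(u_j)=\frac1{4a}.$$
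We expand $Q(\mathbf y,\mathbf y)$, group the terms by their larger index, and apply (4.2):
$$Q(\mathbf y,\mathbf y)\le4a^2\sum_ju_j^2v(u_j)\Big(\Lambda-\rho_2+2\Lambda\sum_{k\ge1}e^{-2ak}\Big)=4a^2(\Lambda\coth a-\rho_2)\sum_ju_j^2v(u_j).$$
As $Q$ is positive semidefinite, Jensen's inequality yields
$$\Lambda-\lambda_1=Q(\mathbf x,\mathbf x)\le\mathrm E_\theta\,Q(\mathbf y,\mathbf y)\le a(\Lambda\coth a-\rho_2),$$
which is (4.1).

By (3.7), the right side of (4.1) is at most $\lambda_1/a+\Lambda a/3$. Taking $\Lambda=\lambda_{n-1}$ and minimizing in $a$ gives the second claim. If $\mathbf W$ is positive semidefinite and $r_1=r$, we may take $\Lambda=1$, and then $\rho_2\le B(r,0)$.

*Lower bound.* This follows from $\rho_2\ge h$ and Theorems 2.1 and 3.2. □

Thus a finite irreducible reversible Markov chain with nonnegative spectrum satisfies $\lambda_1\ge\frac34\rho_2^2\ge\frac34h^2$, and $3/4$ is the optimal constant for this class. The class contains the irreducible random-scan Gibbs samplers, whose transition operators are averages of orthogonal projections. The extremal measures come from differences of independent uniform variables, which are also extremal in Glasser's inequality [7] between the mean difference and the standard deviation.

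We now drop the symmetry of the joint distribution. Let $X$ and $Z$ take finitely many values, and let $R$ be their maximal correlation. Let
$$\tau=\max_U\frac{\operatorname{Var}\mathrm P(X\in U\mid Z)}{\mathrm P(X\in U)\,\mathrm P(X\notin U)},$$
where $U$ ranges over the sets with nonzero denominator. Equivalently, $\tau$ is the largest squared correlation between an event determined by $X$ and a function of $Z$.

**Corollary 4.2.** *If $0<R<1$, then*
$$1-B(R^2,0)\le\tau\le R^2,$$
*and the lower bound is best possible for every such $R$.*

*Proof.* The upper bound is immediate from the definition of $R$. Let $\mathbf W$ be the joint distribution of two copies of $X$ that are conditionally independent given $Z$. Its conditional expectation operator is $f\mapsto\mathrm E(\mathrm E(f(X)\mid Z)\mid X)$. So $\mathbf W$ is positive semidefinite and $r_1=R^2$. Moreover,
$$w(U,\bar U)=\mathrm P(X\in U)\,\mathrm P(X\notin U)-\operatorname{Var}\mathrm P(X\in U\mid Z).$$
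Hence $\rho_2=1-\tau$, and Theorem 4.1 gives the lower bound.

Conversely, any weight matrix $\sum_z\mathbf v_z\mathbf v_z^T$ with nonnegative vectors $\mathbf v_z$ arises in this way: put $\mathrm P(X=i,Z=z)=v_z(i)\sum_jv_z(j)$. It remains to check that the graphs approaching $H(r,0)$ have this form. For them, $I$ is a segment of $\delta\mathbb Z$ and
$$\mathbf A=\frac r{N^2}\sum_C\mathbf 1_{C\cap I}\mathbf 1_{C\cap I}^T,$$
where $C$ runs through the blocks of $N$ consecutive points of $\delta\mathbb Z$. The diagonal scaling that produces $\mathbf W^0$ preserves the required form. So does the addition of nonnegative multiples of $\mathbf m\mathbf m^T$ and $\mathbf D$. □

The lower bound of the corollary can be written as $R^2\le a(\tau+\coth a-1)$ for all $a>0$. Choosing $\coth a-1=\tau/\log(1/\tau)$ gives
$$R^2\le\Big(\frac12+o(1)\Big)\,\tau\log\frac1\tau\qquad(\tau\to0).$$
Peyre's theorem [13] says that if all correlations between events of two variables are at most $\tau$ in absolute value, then their maximal correlation is at most $\tau(1+\log(1/\tau))$. Applied to the two copies of $X$, it bounds $R^2$ by asymptotically twice our estimate.

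The corollary also applies to the two-step graph $\mathbf W\mathbf D^{-1}\mathbf W$ of any weighted graph with $R=\max_{i\ge1}|r_i|\in(0,1)$. The Cheeger constant of the two-step graph is bounded by $\sqrt{1-R^4}$ in [1] and [2]. By the above, both this constant and the 2-density are at most the strictly smaller number $B(R^2,0)$.

The exact value of $H(r,s)$ for $r/N<s<r/(N-1)$, $N\ge2$, remains open. It is strictly less than $B(r,s)$ by Theorem 3.2. By concavity, it is at least the linear interpolant of the exact values at the two endpoints.
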